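# A SHORT COMMON PROOF OF THE BACKTRACKING BOUNDS FOR FISTA AND FALM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheinberg, Goldfarb and Bai showed that FISTA and FALM retain their $O(\sqrt{L(f)/\epsilon})$ complexity under full backtracking, with constants governed by an average of the prox parameters. We give one short, self-contained proof for both methods. Two consecutive accepted steps obey the inequality of a single step whose parameter is their sum, so FALM needs no convergence analysis of its own. For FISTA alone, our argument condenses a known one and is not a new technique. We also show by an example that the bound involving local Lipschitz constants cannot be stated in terms of the accepted points only.

**Key words.** Composite convex optimization, accelerated gradient method, alternating linearization, backtracking.

**1. Introduction.** Accelerated methods, which originate with Nesterov [10], are a standard tool for the problem

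$$\min\{F(x)\equiv f(x)+g(x):x\in\mathbb R^n\}, \tag{1.1}$$

in which $f$ and $g$ are convex and $f$ is smooth. An iteration of FISTA [2] extrapolates and then takes a prox step with $f$ linearized. FALM [7] precedes that step with one in which $g$ is linearized.

Scheinberg, Goldfarb and Bai [12] gave versions of both methods in which the prox parameter may grow, as it may in Nesterov's method [11]. Their main result is that both versions converge at the rate $O(1/k^2)$, with either a worst-case or an averaged constant. It consists of Theorems 3.8 and 3.9 for FISTA and Theorems 4.5 and 4.6 for FALM, in the numbering of the preprint. The two methods are analyzed separately there. Each analysis evaluates a prox inequality at two points, forms a weighted sum and regroups the quadratic terms.

The shortest proofs that we know for FISTA evaluate the prox inequality at one convex combination of the previous iterate and a minimizer. This device appears in Tseng [13] and in Chambolle and Dossal [4]; a recent account is [1, Appendix A], and [6, §4.5] presents it as a change of coordinates. Calatroni and Chambolle [3] use it with full backtracking; see also [5, Appendix B.3]. We know of no corresponding simplification for FALM.

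We prove all four bounds with one test point and one induction, without expanding a squared norm. The gain over the earlier proofs of the full result is that the second analysis disappears. We treat the prox inequality as a relation between two points and observe that its parameters add under concatenation. FALM, including its skipped steps, then satisfies the same hypotheses as FISTA.

The addition behind this observation is classical. It gives the unaccelerated rates in [8, 2], and it is carried out at two particular points within [12, Lemma 4.4]. Extrapolation after every second proximal gradient step is studied in [9]. Our contribution is to perform the addition for all test points, before any extrapolation enters. The induction itself is that of [13, 4, 3], shortened by placing the minimizer at the origin. For FISTA taken alone we claim no more than this economy of presentation.

Section 2 treats prox steps without extrapolation. Section 3 contains the convergence proof and the bounds for FISTA, and Section 4 deduces those for FALM. The example in Section 3.1 concerns the correct statement of one bound and is not used in any proof.

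**2. Preliminary results.** We work under the following hypotheses and write $R=\|x^0-x^*\|$, where $x^0$ is the starting point.

ASSUMPTION 2.1. *The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ has Lipschitz constant $L(f)>0$. The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Problem (1.1) has a solution $x^*$.*

DEFINITION 2.2. *For $\mu>0$ let*

$$\begin{aligned}
Q^f_\mu(u,y)&=f(y)+\langle\nabla f(y),u-y\rangle+g(u)+\tfrac1{2\mu}\|u-y\|^2,\\
Q^g_\mu(u,y)&=g(y)+\langle\lambda,u-y\rangle+f(u)+\tfrac1{2\mu}\|u-y\|^2,\qquad\lambda\in\partial g(y).
\end{aligned}$$

*For $h\in\{f,g\}$, the $h$-step from $y$ with parameter $\mu$ leads to the minimizer $p=p^h_\mu(y)$ of $Q^h_\mu(\cdot,y)$. The step is accepted if $F(p)\le Q^h_\mu(p,y)$ and rejected otherwise. A $g$-step also counts as rejected if $\partial g(y)$ is empty.*

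DEFINITION 2.3. *For $\mu>0$ we write $y\xrightarrow{\mu}x$ if $F(x)<\infty$ and*

$$2\mu F(x)+\|x-u\|^2\le2\mu F(u)+\|y-u\|^2\qquad\text{for all }u. \tag{2.1}$$

The first lemma is the usual prox inequality [2].

LEMMA 2.4. *If a step from $y$ to $p$ with parameter $\mu$ is accepted, then $y\xrightarrow{\mu}p$.*

*Proof.* The function $Q=Q^h_\mu(\cdot,y)$ is $1/\mu$-strongly convex and is minimized at $p$. Thus, for $0<\tau<1$,

$$Q(p)\le Q\big((1-\tau)p+\tau u\big)\le(1-\tau)Q(p)+\tau Q(u)-\tfrac{\tau(1-\tau)}{2\mu}\|p-u\|^2 .$$

Subtract $(1-\tau)Q(p)$, divide by $\tau$ and let $\tau\to0$ to get $Q(p)+\frac1{2\mu}\|p-u\|^2\le Q(u)$. Now $F(p)\le Q(p)$ by acceptance, and $Q(u)\le F(u)+\frac1{2\mu}\|y-u\|^2$ by the convexity of $h$. □

LEMMA 2.5. *If $y\xrightarrow{\mu}z$ and $z\xrightarrow{\nu}x$, then $y\xrightarrow{\mu+\nu}x$.*

*Proof.* The second relation with $u=z$ gives $F(x)\le F(z)$. Replace $F(z)$ by $F(x)$ in the first inequality and add the second. The terms $\|z-u\|^2$ cancel. □

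**2.1. Local composite Lipschitz constants.** Following [12], we call $\ell>0$ a *local composite Lipschitz constant* at $y$ if $\nabla f$ is $\ell$-Lipschitz on the segment $[y,p^f_\mu(y)]$ for every $\mu\le1/\ell$. The number $L(f)$ always qualifies. For such $\mu$ and $p=p^f_\mu(y)$, integration along the segment gives

$$f(p)-f(y)-\langle\nabla f(y),p-y\rangle\le\tfrac\ell2\|p-y\|^2\le\tfrac1{2\mu}\|p-y\|^2 .$$

Consequently,

$$\text{an $f$-step from $y$ can be rejected only if }\mu>1/\ell. \tag{2.2}$$

**3. FISTA with full backtracking.** Put $t_0=0$, $\mu_0=1$ and $x^{-1}=x^0$. Given $\mu_k>0$, both methods determine $t_k$ and the extrapolated point $y^k$ from

$$\mu_kt_k(t_k-1)=\mu_{k-1}t_{k-1}^2,\qquad t_k\ge1, \tag{3.1}$$

$$t_k(y^k-x^{k-1})=(t_{k-1}-1)(x^{k-1}-x^{k-2}). \tag{3.2}$$

These equations are the procedure *FistaStep* of [12] with $\theta_{k-1}=\mu_{k-1}/\mu_k$. They give $t_1=1$ and $y^1=x^0$.

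THEOREM 3.1. *Suppose that (3.1), (3.2) and $y^k\xrightarrow{\mu_k}x^k$ hold for all $k\ge1$. Then*

$$F(x^k)-F(x^*)\le\frac{R^2}{2\mu_kt_k^2}\le\frac{2R^2}{\big(\sum_{i=1}^k\sqrt{\mu_i}\big)^2}. \tag{3.3}$$

*Proof.* Translate so that $x^*=0$ and $F(0)=0$, and let $w^k=(1-1/t_k)x^{k-1}$. By (2.1) with $u=w^k$,

$$E_k:=t_k^2\big(2\mu_kF(x^k)+\|x^k-w^k\|^2\big)\le t_k^2\big(2\mu_kF(w^k)+\|y^k-w^k\|^2\big).$$

For $k=1$ the right side is $R^2$. For $k\ge2$ it is at most $E_{k-1}$, term by term. Indeed, convexity and (3.1) give

$$\mu_kt_k^2F(w^k)\le\mu_kt_k(t_k-1)F(x^{k-1})=\mu_{k-1}t_{k-1}^2F(x^{k-1}),$$

and adding $x^{k-1}$ to both sides of (3.2) gives

$$t_k(y^k-w^k)=t_{k-1}(x^{k-1}-w^{k-1}). \tag{3.4}$$

Hence $2\mu_kt_k^2F(x^k)\le E_k\le R^2$. Finally, (3.1) implies $\sqrt{\mu_i}\,(t_i-\frac12)\ge\sqrt{\mu_{i-1}}\,t_{i-1}$, and summation yields $\sqrt{\mu_k}\,t_k\ge\frac12\sum_{i=1}^k\sqrt{\mu_i}$. □

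With $\theta$ eliminated, Algorithm 3.5 of [12] reads as follows.

ALGORITHM 3.2 (FISTA-BKTR). *Fix $0<\beta<1$. For $k=1,2,\dots$:*

1. *Choose a trial value $\mu_k^0>0$ and set $\mu_k:=\mu_k^0$.*
2. *Compute $t_k$ and $y^k$ from (3.1) and (3.2).*
3. *Set $x^k:=p^f_{\mu_k}(y^k)$. If this step is rejected, set $\mu_k:=\beta\mu_k$ and go to 2.*

Each iteration terminates, by (2.2). A worst-case bound requires a lower bound on the trial values, since arbitrarily small steps would otherwise be allowed. We use

$$\mu_1^0\ge\beta/L(f),\qquad\mu_k^0\ge\min\{\mu_{k-1},\beta/L(f)\}\quad(k\ge2). \tag{3.5}$$

This covers both a fixed large trial value and an increase of the previous parameter, which are the strategies of [12].

THEOREM 3.3. *Algorithm 3.2 satisfies (3.3) for any trial values. Moreover:*

*(i) Under (3.5),*

$$F(x^k)-F(x^*)\le\frac{2L(f)R^2}{\beta k^2}. \tag{3.6}$$

*(ii) Let $\ell_i$ be a local composite Lipschitz constant at the extrapolated point of the last rejected trial of iteration $i$, or at $y^i$ if there was no rejection. In the latter case assume that $\mu_i^0\ge1/\ell_i$. Then*

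$$F(x^k)-F(x^*)\le\frac{2L_kR^2}{\beta k^2},\qquad\text{where }\sqrt{L_k}=\frac1k\sum_{i=1}^k\sqrt{\ell_i}. \tag{3.7}$$

*Proof.* Lemma 2.4 and Theorem 3.1 give (3.3). Either $\mu_i=\mu_i^0$ or the value $\mu_i/\beta$ was rejected. In case (i), therefore, (2.2) and induction give $\mu_i\ge\beta/L(f)$, which proves (3.6). In case (ii) the same alternative gives $\mu_i\ge\beta/\ell_i$. The Cauchy–Schwarz inequality then yields

$$\sum_{i=1}^k\sqrt{\mu_i}\ge\sqrt\beta\sum_{i=1}^k\frac1{\sqrt{\ell_i}}\ge\frac{k\sqrt\beta}{\sqrt{L_k}},$$

which proves (3.7). □

**3.1. Where the local constants are measured.** Parts (i) and (ii) are Theorems 3.8 and 3.9 of [12]. The latter takes its constants at $y^i$, a variable that is overwritten at each trial. The estimate $\mu_i\ge\beta/\ell_i$ in its proof is justified at the point specified in (ii). If $y^i$ is read as the accepted point, the statement is false.

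PROPOSITION 3.4. *For every $\beta\in(0,1)$ and $K\ge2$ there is a problem in $\mathbb R^2$ with $R^2=53$ on which Algorithm 3.2, with all $\mu_k^0=1$, gives $F(x^K)-F(x^*)>1$, although $1$ is a local composite Lipschitz constant at each accepted point $y^1,\dots,y^K$.*

With these constants, (3.7) would give the bound $106/(\beta K^2)$, which is less than $1$ for large $K$.

*Proof.* Write $a_+=\max\{a,0\}$. For $c\in(-\frac14,0)$ and $M>0$, to be chosen below, take

$$f(a,b)=\tfrac M2(c-a)_+^2,\qquad g(a,b)=a_++b_+,\qquad x^0=(2,7),\qquad x^*=0.$$

Consider a step from $y=(a,b)$. If $a\ge c$, it replaces each coordinate $r$ by $r-\min\{\mu,r_+\}$, and $\nabla f$ vanishes on the whole segment. The step is accepted, and $1$ is a local composite Lipschitz constant at $y$. If $a<c$, then for all sufficiently large $M$,

$$\min_uQ^f_\mu(u,y)\le Q^f_\mu\big((c,b),y\big)=b_++\tfrac12(c-a)^2(1/\mu-M)<0,$$

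and the step is rejected because $F\ge0$.

Now run the algorithm with the rule "accept exactly when $a\ge c$", which does not involve $M$. All parameters are powers of $\beta$, so the possible iterates lie in a countable set independent of $c$. Choose $c$ different from all their first coordinates. Each $x^{k-1}$ then has first coordinate greater than $c$. Since $y^k\to x^{k-1}$ as $\mu_k\to0$, each iteration has finitely many trials. For large $M$, the first $K$ iterations of this run therefore coincide with those of Algorithm 3.2.

Put $A_k=\mu_kt_k^2$, $v^0=x^0$ and $v^k=t_k(x^k-w^k)$. Equations (3.1) and (3.4) give

$$A_k=\sum_{i=1}^k\mu_it_i,\qquad A_kx^k=\sum_{i=1}^k\mu_it_iv^i,\qquad v^k=v^{k-1}+t_k(x^k-y^k).$$

The first two iterations produce $\mu_1=\mu_2=1$, $x^1=(1,6)$, $x^2=(0,5)$ and $t_2=(1+\sqrt5)/2$. Both coordinates of $x^k-y^k$ lie in $[-\mu_k,0]$. With subscripts denoting coordinates, it follows that

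$$v^k_1\le1-t_2<-\tfrac12\quad(k\ge2),\qquad v^k_2\ge7-A_k\quad(k\ge1).$$

The first estimate and $x^2_1=0$ give $-\frac14A_K<A_Kx^K_1\le-\frac12(A_K-A_2)$, so $A_K<2A_2<6$. By the second, $x^K_2$ is a weighted average of numbers greater than $1$. Thus $F(x^K)>1$, while $F(x^*)=0$. □

**4. Fast alternating linearization.** We state Algorithm 4.3 of [12] in the notation of Section 3. Our $y^k,z^k,x^k,\mu_k^g,\mu_k^f$ are called $z^k,x^k,y^k,\mu_k^x,\mu_k^y$ there. As in [12, Lemma 4.4], the error is measured at the point that ends the iteration.

ALGORITHM 4.1 (FALM-BKTR). *Fix $0<\beta<1$. For $k=1,2,\dots$:*

1. *Choose trial values $\mu_k^g\ge0$ and $\mu_k^f>0$.*
2. *Set $\mu_k:=(\mu_k^g+\mu_k^f)/2$, and compute $t_k$ and $y^k$ from (3.1) and (3.2).*
3. *If $\mu_k^g=0$, set $z^k:=y^k$. Otherwise set $z^k:=p^g_{\mu_k^g}(y^k)$; if this step is rejected, set $\mu_k^g:=0$ and go to 2.*
4. *Set $x^k:=p^f_{\mu_k^f}(z^k)$. If this step is rejected, set $\mu_k^f:=\beta\mu_k^f$ and go to 2.*

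An iteration rejects at most one $g$-step and, by (2.2), finitely many $f$-steps.

THEOREM 4.2. *Let $\sqrt{\mu(k)}=\frac1k\sum_{i=1}^k\sqrt{\mu_i}$. Algorithm 4.1 satisfies*

$$F(x^k)-F(x^*)\le\frac{R^2}{\mu(k)k^2}. \tag{4.1}$$

*If the parameters $\mu_k^f$ and their trial values obey (3.5), then (3.6) holds as well.*

*Proof.* Iteration $k$ passes from $y^k$ to $x^k$ by one or two accepted steps whose parameters sum to $2\mu_k$. Lemmas 2.4 and 2.5 give $y^k\xrightarrow{2\mu_k}x^k$. Equation (3.1) is unchanged when every $\mu_k$ is doubled, so Theorem 3.1 gives (4.1). Under (3.5) we have $2\mu_k\ge\mu_k^f\ge\beta/L(f)$, as in Theorem 3.3, and (3.6) follows. □

This proves Theorems 4.5 and 4.6 of [12]. The constant in (4.1) is half of that stated in Theorem 4.6; the smaller constant is already implicit in equations (4.9) and (4.10) of that paper.

**5. Conclusion.** The convergence proof uses only the relation $y\xrightarrow{\mu}x$, and the parameters of this relation add along consecutive steps. The bounds for FISTA and FALM are therefore instances of one theorem. The same proof covers any finite sequence of accepted $f$-steps and $g$-steps between two extrapolations, provided that (3.1) is applied to the sum of their parameters.
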